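# Localization of Optimal Solutions for Multifacility Location Problems with Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multifacility location problem, $n$ new facilities are placed in $\mathbb R^d$ so as to minimize a weighted sum of powers of gauge distances to existing facilities and to one another. We ask where optimal facilities can lie when the existing facilities and a finite family of gauges are fixed and the network is arbitrary. If one gauge is strictly convex and the existing facilities are not collinear, we determine the smallest closed set that contains an optimal solution for every network. For a generic strictly convex norm in dimension $d\ge3$ this set is the whole space.

If the gauges have no common monotone basis, there are fixed existing facilities and networks that force every optimal solution to a distance exponential in $n$. If they have one, and each gauge is polyhedral or uniformly convex of power type, a polynomial distance always suffices. For problems with a single norm we also find the exact worst-case loss, over all norms, caused by confining the new facilities to a ball.

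**Keywords:** Multifacility location, gauges, localization, duality, nonexpansive retracts, monotone bases

**AMS subject classification:** Primary 90B85, secondary 46B20, 47H09, 49N15, 90C25

## 1. Introduction

Wanka and Krallert [16] studied duality for control-approximation problems whose objective is a sum of powers of several gauges. Their main special case is the multifacility location problem, in which distances between the new facilities are also charged. Their optimality conditions describe a given solution. This paper treats a question that comes earlier: in which region must a solution be sought?

The classical answers are hull theorems. In a normed plane, a single facility can be located in the convex hull of the existing ones [17]. Hull theorems for several facilities, and the octagonal hull for mixed $l_p$ norms, are found in [9, 11, 14]. The convex hull property can fail for non-symmetric gauges and in higher dimensions (cf. [10]), although a single facility always stays at a bounded distance. Drezner and Goldman [6] asked for the *smallest* set that meets the solution set of every single-facility problem. Durier and Michelot [7] treated this question for strictly convex and for polyhedral norms.

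We study the same question for arbitrary networks of new facilities. Here one facility can pull the next further out, and the effect accumulates. For a finite family of gauges on $\mathbb R^d$ we prove the following.

1. If one gauge is strictly convex and the existing facilities are not collinear, the smallest closed localization set is an explicit intersection of half-spaces in an affine subspace (Theorem 2).
2. If the gauges have no common monotone basis, then for suitable fixed existing facilities the optimal facilities can be forced exponentially far away. If they have one, and each is polyhedral or uniformly convex of power type, the distance is polynomially bounded (Theorem 3). For semialgebraic strictly convex gauges and affinely spanning existing facilities, the growth is bounded, polynomial or exponential, with a linear-algebraic criterion for each case (Corollary 1).
3. For a single norm, confining the new facilities to $R$ times a ball containing the existing ones costs at most the factor $\big(2/(1+\sqrt{1-1/R})\big)^\alpha$, where $\alpha$ is the exponent of the distances. This bound is best possible (Theorem 4). For any family without a monotone basis, the worst-case relative loss is $R^{-\beta+o(1)}$ with $0<\beta<\infty$ (Theorem 5).

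Several tools come from Banach space geometry. Lemma 2 follows Bruck [5], and the linearization of retractions follows Lindenstrauss [12]. For a single strictly convex norm, the description of nonexpansive retracts by half-spaces goes back in substance to Gruber [8] and to Beauzamy and Maurey [1]. The extension of a fixed point set in Lemma 3 is a quantitative form of the "minimal points" of [1]. Duality between network costs and Lipschitz extension is known from other settings, see [13]. Spaces without monotone bases go back to Bohnenblust [3]. As far as we know, the exact multifacility localization set, the growth classification and the two results on the loss are new.

Section 2 states the problem and Section 3 collects facts on gauges. Section 4 derives a dual problem. Sections 5 to 7 contain the localization assertions, and Section 8 gives a summary.

Throughout, $X=\mathbb R^d$, $|\cdot|$ is the Euclidean norm and $B_r=\{x:|x|\le r\}$. A map *fixes* a set if it fixes each of its points, and $\operatorname{Fix}f$ is the set of fixed points of $f$. In estimates, $c$ and $C$ are positive constants that may depend on the gauges and on the existing facilities, but not on the network.

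## 2. The location problem

A *gauge* is a sublinear function on $X$ that is positive off the origin. We fix the following data:

- a finite non-empty family $\Gamma$ of gauges that contains $\gamma(-\,\cdot)$ together with $\gamma$, so that a link may be used in either direction;
- an exponent $\alpha\ge1$;
- a finite non-empty set $A\subset X$ of existing facilities.

A *network* consists of new facilities $1,\dots,n$ and finitely many links $e$. A link has end points $i(e)$ and $j(e)$ among the new and existing facilities, a weight $\lambda_e\ge0$ and a gauge $\gamma_e\in\Gamma$. With $x_a=a$ for $a\in A$, the problem is

$$\min_{x\in X^n}S(x),\qquad S(x)=\sum_e\lambda_e\,\big[\gamma_e(x_{i(e)}-x_{j(e)})\big]^\alpha. \tag{P}$$

This is the unconstrained location case of [16], with a common exponent and with parallel links allowed. The minimum is attained. Indeed, facilities not connected to $A$ by links of positive weight can be put at one point of $A$, and $S$ is coercive in the others.

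A set $W$ *localizes* $A$ if every network has an optimal solution in $W^n$. For a closed convex set $W\supseteq A$, the *price of localization* $\Pi(A,W)$ is the least $\pi\ge1$ such that

$$\inf_{W^n}S\le\pi\min_{X^n}S\quad\text{for all networks.}$$

The *localization radius* is the non-decreasing function

$$r_A(n)=\sup_{\text{networks with }n\text{ new facilities}}\ \ \min_{x\text{ optimal}}\ \max_j\operatorname{dist}(x_j,A).$$

A lower bound for $r_A(n)$ thus applies to *every* optimal solution of some network.

## 3. Gauges

Choose $K\ge1$ with $K^{-1}|x|\le\gamma(x)\le K|x|$ for all $\gamma\in\Gamma$. A map $f:Z\to X$, where $Z\subseteq X$, is *$k$-Lipschitz* if

$$\gamma(f(x)-f(y))\le k\,\gamma(x-y)\qquad(x,y\in Z,\ \gamma\in\Gamma),$$

and *nonexpansive* if this holds with $k=1$. A $k$-Lipschitz map has Euclidean Lipschitz constant at most $kK^2$. A locally Lipschitz map on $X$ is $k$-Lipschitz exactly when its derivative is $k$-Lipschitz almost everywhere.

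A gauge is *strictly convex* if its unit sphere contains no segment. It is *uniformly convex of power type* if there are $c>0$ and $\tau\ge2$ with

$$\gamma\big(\tfrac{x+y}2\big)\le1-c|x-y|^\tau\quad\text{whenever }\gamma(x),\gamma(y)\le1.$$

The $l_p$ norms with $1<p<\infty$ have this property. By the Łojasiewicz inequality [2, Section 2.6], so does every strictly convex semialgebraic gauge.

A linear subspace is called *complemented* if it is the range of a nonexpansive linear projection. The same word is used for its translates. For a subspace $Y$, let $L(Y)$ be the set of non-zero linear functionals $\ell$ on $Y$ for which some $v\in Y$ satisfies

$$\ell(v)=1,\qquad\gamma(z-\ell(z)v)\le\gamma(z)\quad(z\in Y,\ \gamma\in\Gamma). \tag{3.1}$$

Thus $\ker\ell$ is complemented in $Y$. Put $L=L(X)$. For $\ell\in L(Y)$ and $b\in\mathbb R$, the map

$$h_{\ell,b}(x)=x-\max\{\ell(x)-b,0\}\,v \tag{3.2}$$

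is nonexpansive on $Y$, because it sends a difference $z$ to $z-\theta\ell(z)v$ with $0\le\theta\le1$. Its fixed point set is $\{\ell\le b\}$.

A basis $e_1,\dots,e_d$ of $X$ is *monotone* if all projections $P_k(\sum_iz_ie_i)=\sum_{i\le k}z_ie_i$ are nonexpansive. Starting with $X$, pass to a complemented hyperplane for as long as possible. If this process reaches $\{0\}$, the kernels of the successive projections give a monotone basis. Hence:

$$\text{Without a monotone basis there is a complemented }Y\ne\{0\}\text{ with }L(Y)=\emptyset. \tag{3.3}$$

**Lemma 1.** *Let closed sets $W_z\subseteq X$ be given for all $z\in X$, with $W_a=\{a\}$ for some $a$. If every finite set $Z$ admits a $k$-Lipschitz map $f$ with $f(z)\in W_z$ for $z\in Z$, then so does $X$.*

**Proof.** We may assume $a\in Z$. Then $|f(z)-a|\le kK^2|z-a|$, and Tychonoff's theorem applies. ∎

**Lemma 2.** (i) *If $f:X\to X$ is nonexpansive and has a fixed point, there is a nonexpansive retraction of $X$ onto $\operatorname{Fix}f$.*

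(ii) *Let $\Gamma$ contain a strictly convex gauge. Then fixed point sets of nonexpansive maps $X\to X$ are convex, and any non-empty intersection of such sets is again such a set.*

**Proof.** (i) For $0<t<1$, the equation $y=(1-t)x+tf(y)$ has a unique solution $y=r_t(x)$, by the contraction principle in the norm $\max_{\gamma\in\Gamma}\gamma$. We have

$$\gamma(r_tx-r_tx')\le(1-t)\gamma(x-x')+t\gamma(r_tx-r_tx'),$$

so $r_t$ is nonexpansive. It fixes $\operatorname{Fix}f$, and $r_tx-f(r_tx)\to0$ as $t\to1$. By the Arzelà–Ascoli theorem a subsequence converges, and its limit is the required retraction.

(ii) Let $\gamma_0$ be strictly convex, and let $z$ lie on the segment between two fixed points $x,y$. Then

$$\gamma_0(y-x)\le\gamma_0(y-f(z))+\gamma_0(f(z)-x)\le\gamma_0(y-z)+\gamma_0(z-x)=\gamma_0(y-x).$$

Equality throughout gives $f(z)=z$.

An intersection of closed sets in $X$ equals the intersection of countably many of them, say $\bigcap_i\operatorname{Fix}f_i$. Let $a$ belong to it and put $f=\sum_i2^{-i}f_i$. All points $f_i(x)$ lie in $\{y:\gamma_0(y-a)\le\gamma_0(x-a)\}$, and $x$ is an extreme point of this set. Hence $f(x)=x$ holds exactly when $f_i(x)=x$ for all $i$. ∎

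The next notion describes how fixed points produce further fixed points. Put

$$G(z,v)=\max_{\gamma\in\Gamma}\ \sup_{t>0}\frac{\gamma(z)-\gamma(z-tv)}t=\max_{\gamma\in\Gamma}\ \min_{p\in\partial\gamma(z)}p(v).$$

This function is lower semicontinuous, and $G(sz,v)=G(z,v)$ for $s>0$. A point $x$ is *guarded* by a set $U$ if for every unit vector $v$ there is $y\in U$ with $G(x-y,v)>0$.

Suppose that $f$ is $(1+\varepsilon)$-Lipschitz, $f(x)=x+sv$ with $s>0$ and $|v|=1$, and $G(x-y,v)\ge\delta>0$. For a suitable $\gamma$,

$$\gamma(x-y)+\delta s\le\gamma(f(x)-y)\le(1+\varepsilon)\gamma(x-y)+K|f(y)-y|.$$

Therefore

$$\delta\,|f(x)-x|\le K\varepsilon|x-y|+K|f(y)-y|. \tag{3.4}$$

In particular, *a nonexpansive map that fixes $U$ also fixes every point of its domain that is guarded by $U$.*

**Lemma 3.** (i) *An open set guards each of its points.*

(ii) *Let $U$ be open and convex, with a unique supporting hyperplane at $x\in\partial U$. If the outer normal $\ell$ at $x$ is not in $L$, then $U$ guards $x$.*

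(iii) *Let $U$ guard every point of a compact set $D$. Then there are $\delta>0$ and a finite set $U_0\subseteq U$ with the following property. For every $x$ with $\operatorname{dist}(x,D)\le\delta$ and every unit vector $v$, some $y\in U_0$ satisfies $G(x-y',v)\ge\delta$ for all $y'$ with $|y'-y|\le\delta$.*

**Proof.** (i) Take $y=x-tv$ with small $t>0$.

(ii) If $\ell(z)>0$, then $x-tz\in U$ for small $t>0$. So it suffices to find, for each unit vector $v$, some $z$ with $\ell(z)>0$ and $G(z,v)>0$. Suppose there is none, and put $u=-v$. Since $\Gamma$ is closed under reflection, we get for all $\gamma\in\Gamma$ and $t>0$

$$\gamma(z+tu)\ge\gamma(z)\ \text{ if }\ell(z)>0,\qquad\gamma(z-tu)\ge\gamma(z)\ \text{ if }\ell(z)<0.$$

If $\ell(u)<0$, the choice $z=-u$, $t=1$ is a contradiction. If $\ell(u)=0$, then $\gamma$ is monotone along a whole line, which is impossible. So $\ell(u)>0$. On each line parallel to $u$, every $\gamma$ then attains its minimum on $\ker\ell$. This is (3.1) with the vector $u/\ell(u)$, so $\ell\in L$, a contradiction.

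(iii) For each $x\in D$ and each unit vector $v$, choose $y\in U$ with $G(x-y,v)>0$. By lower semicontinuity there is $\delta_{x,v}>0$ such that $G(x'-y',v')\ge\delta_{x,v}$ whenever $x',y',v'$ are within $2\delta_{x,v}$ of $x,y,v$. Cover the compact set of pairs $(x,v)$ by finitely many of the $\delta_{x,v}$-neighbourhoods. Let $\delta$ be the least radius used, and let $U_0$ consist of the corresponding points $y$. ∎

These statements also apply within any subspace $Y$, with $L(Y)$ in place of $L$.

## 4. The dual problem

Let $W\supseteq A$ be closed and convex. To the search for the worst network we assign the problem

$$\rho(A,W)=\min\{k\ge1:\text{ some }k\text{-Lipschitz }f:X\to W\text{ fixes }A\}. \tag{P*}$$

The Euclidean projection onto $W$ is admissible, and the minimum is attained by the Arzelà–Ascoli theorem.

We obtain networks as multipliers of a perturbed problem, in the spirit of [16]. For a finite set $Z\supseteq A$, regard the points of $Z\setminus A$ as names of new facilities. A placement $y$ of these facilities is then a map $Z\to X$ that fixes $A$. The identity placement is denoted by $\mathrm{id}$.

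**Lemma 4.** *Let $k\ge1$, and let $\Psi$ be a proper lower semicontinuous convex function of the placement. Suppose that $\Psi(y)>0$ for every $k$-Lipschitz placement $y$. Then there are a network on $Z$ and a number $b>0$ such that*

$$\Psi(y)+S(y)\ge k^\alpha S(\mathrm{id})+b\quad\text{for all placements }y. \tag{4.1}$$

**Proof.** Consider all triples $e=(z,z',\gamma)$, where $\gamma\in\Gamma$ and $z,z'\in Z$ are distinct and not both in $A$. Put

$$g_e(y)=\gamma(y_z-y_{z'})^\alpha-k^\alpha\gamma(z-z')^\alpha,\qquad N(t)=\inf\{\Psi(y):g_e(y)\le t_e\text{ for all }e\}.$$

The constraint sets are compact, and uniformly bounded for bounded $t$. Hence $N$ is proper, convex, lower semicontinuous and non-increasing, and $N(0)>0$.

Consequently $N$ has an affine minorant $b-\sum_e\lambda_et_e$ with $b>0$. Monotonicity of $N$ gives $\lambda_e\ge0$. Take the $\lambda_e$ as weights and substitute $t_e=g_e(y)$. This yields (4.1). ∎

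**Theorem 1.** *For every closed convex set $W\supseteq A$,*

$$\Pi(A,W)=\rho(A,W)^\alpha.$$

*Moreover, $W$ localizes $A$ if and only if $\rho(A,W)=1$.*

**Proof.** Applying a $k$-Lipschitz map that fixes $A$ to a placement multiplies its cost by at most $k^\alpha$. This gives $\Pi\le\rho^\alpha$, and shows that $W$ localizes $A$ if $\rho=1$.

Now let $1\le k<\rho$. By Lemma 1, some finite $Z\supseteq A$ has no $k$-Lipschitz placement in $W$. Let $\Psi$ be $0$ on the placements in $W$ and $+\infty$ elsewhere. Lemma 4 gives a network with $\inf_{W^n}S\ge k^\alpha\min S+b$. Hence $\Pi\ge\rho^\alpha$. For $k=1$, this network has no optimal solution in $W^n$. ∎

## 5. The smallest localization set

**Theorem 2.** *Let $\Gamma$ contain a strictly convex gauge. Then there is a smallest complemented affine subspace $E(A)$ containing $A$. Translate so that $E=E(A)$ is linear, and put*

$$H(A)=\Big\{x\in E:\ \ell(x)\le\max_{a\in A}\ell(a)\ \text{ for all }\ell\in L(E)\Big\}.$$

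(i) *The set $H(A)$ localizes $A$ and has non-empty interior in $E$.*

(ii) *Suppose that $\alpha>1$ or that $A$ is not collinear. For every $x\in H(A)$ and $\delta>0$ there is a network all of whose optimal solutions satisfy $|x_1-x|<\delta$. For $\alpha>1$ it can be chosen to have a unique optimal solution.*

*Under the assumption of* (ii), *$H(A)$ is therefore the smallest closed set that localizes $A$.*

**Proof.** Let $M$ be the set of points fixed by all nonexpansive maps $X\to X$ that fix $A$. By Lemma 2, $M$ is closed and convex, and there is a nonexpansive retraction $r$ onto $M$. So $M$ localizes $A$. Let $E$ be the affine hull of $M$, and assume $0\in E$.

*Step 1: $E$ is complemented.* Take a smooth compactly supported probability density on $E$ with support in $M$. Let $\psi_s$ be its product with a smooth probability density on $E^\perp$ supported in $B_{1/s}$. The linear map $T_s=\int Dr\,\psi_s\,dx$ is nonexpansive and has range in $E$. For $u\in E$,

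$$T_su-u=-\int(r(x)-x)\,\partial_u\psi_s(x)\,dx.$$

On the support of $\psi_s$ we have $|r(x)-x|\le(1+K^2)/s$, while $\int|\partial_u\psi_s|\,dx$ does not depend on $s$. So a limit point $Q$ of $T_s$ as $s\to\infty$ is a nonexpansive projection onto $E$.

Every complemented affine subspace containing $A$ is the fixed point set of a nonexpansive map, and hence contains $M$. Thus $E$ is the smallest one.

*Step 2: $M=H(A)$.* For $\ell\in L(E)$ and $b=\max_A\ell$, the map $h_{\ell,b}\circ Q$ is nonexpansive and fixes $A$. Hence $M\subseteq H(A)$.

Conversely, within $E$ the set $M$ is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [15, Theorem 18.8]. Let $x$ be such a point, with outer normal $\ell$. Suppose $\ell\notin L(E)$. By Lemma 3(ii) and (iii), $M$ guards a neighbourhood of $x$ in $E$. Then $r$ fixes this neighbourhood, which is impossible at a boundary point of its range.

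So $M$ is an intersection of half-spaces of $E$ that contain $A$ and have normals in $L(E)$. This gives $H(A)\subseteq M$ and proves (i).

*Step 3: proof of* (ii). If $x\in A$, one link suffices. Let $x\in M\setminus A$ and let $\gamma_0\in\Gamma$ be strictly convex. For $a\in A$ choose a subgradient $p_a$ of $\gamma_0^\alpha$ at $x-a$. Put $p=\sum_ap_a$ and

$$\varphi(y)=\sum_{a\in A}\big[\gamma_0(y-a)^\alpha-\gamma_0(x-a)^\alpha-p_a(y-x)\big].$$

Each summand is convex and non-negative. For $\alpha>1$ it vanishes only at $x$. For $\alpha=1$ it vanishes only on the ray from $a$ through $x$, and these rays have only $x$ in common because $A$ is not collinear. Hence there is $\eta>0$ with $\varphi(y)\ge2\eta$ whenever $|y-x|\ge\delta$.

Since $x\in M$, Lemma 1 gives a finite set $Z\supseteq A\cup\{x\}$ on which every nonexpansive placement satisfies $p(x-y_x)<\eta$. Apply Lemma 4 with $k=1$ and $\Psi(y)=\eta-p(x-y_x)$. We obtain a network with

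$$S(y)-S(\mathrm{id})>p(x-y_x)-\eta.$$

Add the links $\gamma_0(y_x-a)^\alpha$ for $a\in A$, each with weight one. The new objective $S'$ satisfies

$$S'(y)-S'(\mathrm{id})>\varphi(y_x)-\eta\ge\eta\quad\text{if }|y_x-x|\ge\delta.$$

No such placement is optimal.

For $\alpha>1$, also join every new facility to a point of $A$ by a $\gamma_0$-link. Choose these weights positive and so small that the added cost at $\mathrm{id}$ is less than $\eta$. The conclusion persists, and the objective becomes strictly convex. ∎

**Remark 1.** Let $A$ affinely span $X$, and let $1<p<\infty$ with $p\ne2$.

- For the $l_p$ norm, $L$ consists of the non-zero functionals with at most two non-zero coefficients (cf. [1]). So $x\in H(A)$ exactly when each projection of $x$ onto a coordinate plane lies in the convex hull of the projection of $A$.
- For $\Gamma=\{l_2,l_p\}$ in the plane, a nonexpansive projection must be orthogonal. The $l_p$ gradient must then be parallel to the line onto which one projects, which leaves the axes and the diagonals. Thus $H(A)$ is the octagonal hull of [9], and no smaller closed set works even for these two norms.

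## 6. Growth of the localization radius

A finite set $Z\supseteq A$ *forces* a point $x$ if every nonexpansive map $Z\cup\{x\}\to X$ that fixes $A$ also fixes $x$. If $Z$ forces all points of a finite set $U_0$, then $Z\cup U_0$ forces every point guarded by $U_0$. We call $A$ *thick* if one finite set forces all points of some ball of positive radius.

**Lemma 5.** *Thick sets exist for every $\Gamma$. If $\Gamma$ contains a strictly convex gauge, every $A$ with $E(A)=X$ is thick. In that case, in particular, every affinely spanning set is thick.*

**Proof.** By Lemma 3(i) and (iii), some finite set guards all points of $B_1$. This set is thick.

Now let $E(A)=X$, and let $D$ be a closed ball in the interior of $H(A)$. Lemma 3 gives $\delta>0$ and a finite set $U_0\subset H(A)$ such that any set meeting the $\delta$-neighbourhood of each $y\in U_0$ guards all points of $D$.

Thickness does not involve $\alpha$, so we may apply Theorem 2(ii) with $\alpha=2$. For each $y\in U_0$ it gives a network whose unique optimal solution has a facility within $\delta$ of $y$. Let $Z$ consist of $A$ and the facilities of all these solutions. A nonexpansive map that fixes $A$ sends optimal solutions to optimal solutions. It therefore fixes $Z$, and $Z$ forces every point of $D$. ∎

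**Theorem 3.** (i) *For every $\Gamma$ and $A$, $\ r_A(n)\le C(K^2+1)^n$.*

(ii) *If there is no monotone basis and $A$ is thick, then $r_A(n)\ge q_0^{\,n}$ for some $q_0>1$ and all large $n$.*

(iii) *Let there be a monotone basis. Suppose that $d=2$, or that each gauge is polyhedral or uniformly convex of power type. Then $r_A(n)\le Cn^s$ for every $A$, with $s$ depending only on $\Gamma$. One can take $s=d-1$ if $d=2$ or if all gauges are polyhedral.*

(iv) *If $L$ does not span $X^*$ and $A$ is thick, then $r_A(n)\to\infty$. If the gauges are also semialgebraic, then $r_A(n)\ge n^c$ for all large $n$.*

(v) *If $L$ spans $X^*$, and $d=2$ or one gauge is strictly convex, then $r_A$ is bounded for every $A$.*

**Proof.** Translations and dilations of $A$ change only the constants. The lower bounds use the following consequence of Lemma 4, applied as in Theorem 1:

$$\text{If a finite }Z\supseteq A\text{ has no nonexpansive placement in }B_R,\text{ then }r_A(|Z|)\ge R-\max_{a\in A}|a|. \tag{6.1}$$

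*Proof of* (i). Let $A\subset B_1$, and choose an optimal solution with the least value of $\sum_j|x_j|$. Among the $n+1$ numbers $r=(K^2+1)^i$, $0\le i\le n$, there is one such that no facility has norm in $(r,(K^2+1)r]$.

If $|x|>(K^2+1)r$ and $|y|\le r$, then $\gamma(x-y)\ge Kr\ge\gamma(-y)$ for all $\gamma\in\Gamma$. So moving all facilities outside $B_r$ to the origin lengthens no link. By minimality there are no such facilities.

*Proof of* (ii). Assume that $Z$ forces all points of $B_1$. Take $Y$ from (3.3), with a nonexpansive projection $Q$ onto $Y$. We work in $Y$. Since $L(Y)=\emptyset$, Lemma 3(i) and (ii) show that the open unit ball guards the closed one. By Lemma 3(iii) there are $\delta>0$, $q=1+\delta$ and a finite set $U_0\subset B_1\cap Y$ such that

$$\max_{y\in U_0}G(x-y,v)\ge\delta\qquad(x\in B_q\cap Y,\ v\in Y,\ |v|=1). \tag{6.2}$$

By homogeneity, $q^iU_0$ guards $B_{q^{i+1}}\cap Y$ within $Y$. Fix a unit vector $u\in Y$ and put

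$$Z_j=Z\cup U_0\cup qU_0\cup\dots\cup q^jU_0\cup\{q^{j+1}u\}.$$

Let $f$ be a nonexpansive placement of $Z_j$. It fixes $U_0$. The map $Qf:Z_j\cap Y\to Y$ is nonexpansive, so by induction it fixes $qU_0,\dots,q^jU_0$ and finally $q^{j+1}u$. Hence $|f(q^{j+1}u)|\ge K^{-2}q^{j+1}$. Since $|Z_j|=O(j)$, the assertion follows from (6.1) and the monotonicity of $r_A$.

*Proof of* (iii). Use coordinates in the monotone basis, with $P_0=0$. We claim that there are $C$ and $\theta\in(0,1]$ with the following property. If $z_k>0$ and $\gamma(z-te_k)>\gamma(z)$ for all $t>0$, then

$$z_k\le C|z|^{1-\theta}|w|^\theta,\qquad\text{where }w=z-P_kz. \tag{6.3}$$

Since $|w|\le C|z|$, an estimate of this form remains true, with another constant, when $\theta$ is decreased. So each gauge and each $k$ can be treated separately. The choice $t=z_k$ gives

$$\gamma(z)<\gamma(P_{k-1}z)+K|w|. \tag{6.4}$$

For $k=d$ this is impossible, and for $k=1$ it gives (6.3) with $\theta=1$. This settles $d=2$.

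Let $\gamma=\max_ip_i$ be polyhedral. Some $p_i$ that is active at $z$ has $p_i(e_k)<0$, and hence $p_i(e_k)\le-c$ because there are finitely many $p_i$. Then

$$\gamma(z)\ge\gamma(P_{k-1}z)\ge p_i(z-z_ke_k-w)\ge\gamma(z)+cz_k-K|w|.$$

This is (6.3) with $\theta=1$.

Let $\gamma$ be uniformly convex of power type $\tau$. Both $P_{k-1}z$ and $P_kz$ have gauge at most $\gamma(z)$, and $P_{k-1}$ maps their midpoint to $P_{k-1}z$. Hence

$$\gamma(P_{k-1}z)\le\gamma(z)-c\,z_k^\tau\,\gamma(z)^{1-\tau}.$$

Together with (6.4) this gives (6.3) with $\theta=1/\tau$. The claim is proved.

Assume that all coordinates of points of $A$ lie in $[-1,1]$. Choose an optimal solution that minimizes $\sum_{j,k}|x_{j,k}|$, and put

$$w_k=\max\{1,\ |x_{j,i}|:\ j\le n,\ i\ge k\},\qquad w_{d+1}=0,\qquad D=w_1.$$

Sort the number $1$ together with those values $x_{j,k}$ that exceed $1$. No gap between consecutive values exceeds $CD^{1-\theta}w_{k+1}^\theta$. Otherwise we could move all facilities above the gap by $-te_k$, for small $t>0$. By (6.3) and convexity this lengthens no link, and it contradicts minimality. The same argument applies to negative values, with $-e_k$ in place of $e_k$.

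It follows that $w_d=1$ and $w_k/D\le Cn\,(w_{k+1}/D)^\theta$ for $k<d$. Since $w_1/D=1$, iteration gives

$$D\le(Cn)^{\theta^{-1}+\dots+\theta^{-(d-1)}}.$$

*Proof of* (iv). Assume that $Z$ forces all points of $B_2$. The subspace $F=\bigcap_{\ell\in L}\ker\ell$ is non-zero. Write $x=x'+x''$ with $x'\in F^\perp$ and $x''\in F$. For $s\ge1$ put

$$U_s=\{x:|x'|^2+|x''|^2/s^2<1\},\qquad V_s=U_s\cup\operatorname{int}B_2.$$

A boundary point of $U_s$ with $x''=0$ lies in $V_s$. At any other boundary point the normal does not vanish on $F$, so it is not in $L$. By Lemma 3, $V_s$ guards the closure of $U_s$, and some $\delta\in(0,1]$ has the following property:

> (∗) For every $x$ with $\operatorname{dist}(x,U_s)\le\delta$ and every unit vector $v$, there is $y\in V_s$ such that $G(x-y',v)>0$ whenever $|y'-y|\le\delta$.

Then every $\delta$-dense subset of $V_s$ guards all points of $U_{s+\delta}$.

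Consider those $s$ for which each point of $U_s$ is forced by some finite set. They form an interval containing $[1,2]$. Since $U_s=\bigcup_{s'<s}U_{s'}$, this interval would contain a finite right end point, and (∗) would then extend it. So it is $[1,\infty)$. As $U_s$ contains points of norm $s/2$, (6.1) gives $r_A(n)\to\infty$.

Now let the gauges be semialgebraic. By the Tarski–Seidenberg theorem, the supremum of the $\delta\in(0,1]$ satisfying (∗) is a positive semialgebraic function of $s$. Its reciprocal grows at most polynomially [2, Section 2.6]. So there are $m$ and $s_0$ such that (∗) holds with $\delta=s^{-m}$ for $s\ge s_0$.

Put $s_{i+1}=s_i+s_i^{-m}$. Choose an $s_i^{-m}$-dense set $N_i\subset V_{s_i}$ with $O(s_i^{(m+1)d})$ points, and let a finite set $Z'\supseteq Z$ force all points of $N_0$. By induction, $Z'\cup N_0\cup\dots\cup N_i$ forces all points of $V_{s_{i+1}}$. The value $s$ is reached after $O(s^{m+1})$ steps. Thus $O(s^{(m+1)(d+1)})$ points force a point of norm $s/2$, and (6.1) gives the assertion.

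*Proof of* (v). If one gauge is strictly convex, the half-spaces $\{\ell\le\max_A\ell\}$, $\ell\in L$, have a bounded intersection. By (3.2) and Lemma 2 it localizes $A$.

Let $d=2$. Take independent $\ell_1,\ell_2\in L$, with vectors $v_1,v_2$ as in (3.1), and choose $b$ with $A\subset W=\{|\ell_1|\le b,\ |\ell_2|\le b\}$. If $v_1,v_2$ are independent, the average of the four maps $h_{\pm\ell_i,b}$ has fixed point set $W$, and Lemma 2(i) applies.

Otherwise we rescale before choosing $b$, so that $v_1=v_2$. Choose coordinates $(s,t)$ with $\ell_1=t-s$ and $\ell_2=t+s$. Each function $\gamma(s,\cdot)$ is minimal at both $t=s$ and $t=-s$. Hence

$$\gamma(s,t)=\gamma(s,0)=\min\gamma(s,\cdot)\quad\text{for }|t|\le|s|. \tag{6.5}$$

Put $h(s)=\max\{b-|s|,0\}$, and first replace $t$ by the median of $-h(s)$, $t$ and $h(s)$. A difference $(\Delta s,\Delta t)$ becomes $(\Delta s,\Delta t')$, where $\Delta t'$ lies in the convex hull of $\Delta t$ and $\pm\Delta s$. By (6.5) and convexity this map is nonexpansive.

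On its range, next truncate $s$ to $[-b,b]$. If one of two points is moved, their difference satisfies $|\Delta t|\le|\Delta s|$ before and after the move. Also $\Delta s$ is multiplied by a factor in $[0,1]$. By (6.5) this map is nonexpansive too. The composition is a nonexpansive retraction onto $W$. ∎

**Corollary 1.** *Let the gauges be semialgebraic, each polyhedral or strictly convex, and at least one strictly convex. Let $A$ affinely span $X$. Then, for large $n$, $r_A(n)$*

- *is bounded if $L$ spans $X^*$;*
- *lies between two positive powers of $n$ if $L$ does not span $X^*$ but there is a monotone basis;*
- *lies between two increasing exponentials if there is no monotone basis.*

**Proof.** Combine Lemma 5 and Theorem 3. ∎

**Remark 2.** The exponential case is the typical one. Bosznay and Garay [4] proved that, for $d\ge3$, an open dense set of norms on $\mathbb R^d$ admits no norm-one projection of rank $2,\dots,d-1$. This set contains both polyhedral and strictly convex norms. For each of its strictly convex members, any three non-collinear existing facilities give $H(A)=X$ and exponential growth of $r_A$.

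**Remark 3.** Both unbounded cases occur in the plane.

- Take the three Euclidean norms whose squares are $x_1^2+x_2^2$, $\ 2x_1^2+x_2^2$ and $x_1^2+x_1x_2+x_2^2$. The first two have the same orthogonal projection only for the axes, and the first and third only for the diagonals. So $L=\emptyset$, and any two distinct existing facilities give exponential growth.
- Take the gauge $|x|+\omega x_1$ with $0<\omega<1$, together with its reflection. Its gradients at $u$ and $-u$ are parallel only for horizontal $u$, so $L$ consists of the non-zero multiples of $x_2$. For non-collinear $A$, the set $H(A)$ is an infinite horizontal strip, and $n^c\le r_A(n)\le Cn$ for large $n$.

**Remark 4.** The additional assumption in Theorem 3(v) cannot simply be dropped. Let $Y\ne\{0\}$ be a normed space with $L(Y)=\emptyset$, and give $\mathbb R\times Y$ the norm $\max\{|t|,\|y\|\}$. All projections $(t,y)\mapsto(g(y),y)$ with $\|g\|\le1$ are nonexpansive, so $L$ spans the dual space. Yet $Y$ is complemented, and the proof of (ii) gives exponential growth for thick $A$.

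## 7. The price of localization

When no ball localizes $A$, one may still confine the facilities to a ball and accept a loss.

**Theorem 4.** *Let $\Gamma$ consist of one norm $\|\cdot\|$. Let $A$ lie in its unit ball, and let $W_R$ be its ball of radius $R\ge1$. Then*

$$\Pi(A,W_R)\le k_R^{\,\alpha},\qquad k_R=\frac2{1+\sqrt{1-1/R}}.$$

*For the rectilinear norm, the supremum of $\Pi(A,W_R)$ over all $d$ and all such $A$ equals $k_R^{\,\alpha}$.*

**Proof.** The function $k^2/(4(k-1))$ decreases strictly on $(1,2]$ and takes the value $R$ at $k=k_R$. Put $k=k_R$ and $r_0=k/(2(k-1))\ge1$. Define $f(x)=\phi(\|x\|)x$, where

$$\phi(r)=\begin{cases}1&r\le1,\\ k-(k-1)r&1\le r\le r_0,\\ R/r&r\ge r_0.\end{cases}$$

This map is continuous, fixes the unit ball and has values in $W_R$. If $s=\|y\|<r=\|x\|$, then $r-s\le\|x-y\|$, so

$$\|f(x)-f(y)\|\le\Big(\phi(r)+s\,\frac{\phi(s)-\phi(r)}{r-s}\Big)\|x-y\|.$$

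The bracket is at most $k$ when $r$ and $s$ lie in the same one of the three intervals. The case $r=s$ is trivial. Splitting segments into finitely many pieces shows that $f$ is $k$-Lipschitz, and Theorem 1 gives the bound.

For sharpness, take the rectilinear norm and integers $d\ge m\ge2$. Let $A$ be the set of vectors in $\{0,\pm1/m\}^d$ with at most $m$ non-zero coordinates. Suppose that $1<k<k_R$ and that a $k$-Lipschitz map $f:X\to W_R$ fixes $A$. After averaging $g^{-1}\circ f\circ g$ over all signed permutations $g$, we may assume that $f$ commutes with them.

If $z\in\{0,\pm1/m\}^d$ has $j\ge1$ non-zero coordinates, then $f(z)$ is fixed by the stabilizer of $z$. Hence $f(z)=\phi_jz$, where $\phi_j$ depends only on $j$, and $\phi_m=1$. Compare $z$ with a vector that has one more non-zero coordinate. The Lipschitz condition gives

$$\phi_{j+1}+j(\phi_j-\phi_{j+1})\le k,\qquad\text{that is,}\qquad\frac{k-\phi_{j+1}}j\le\frac{k-\phi_j}{j-1}\quad(m\le j<d).$$

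Consequently

$$R\ge\frac dm\,\phi_d\ge\frac dm\Big(k-(k-1)\frac{d-1}{m-1}\Big).$$

As $m\to\infty$ and $d/m\to k/(2(k-1))$, the right side tends to $k^2/(4(k-1))>R$. So no such map exists for suitable $m$ and $d$. Theorem 1 completes the proof. ∎

For a fixed family $\Gamma$, put $\Pi(R)=\sup\{\Pi(A,B_R):A\subset B_1\text{ finite}\}$.

**Theorem 5.** *If there is no monotone basis, then there is $\beta\in(0,\infty)$, depending only on $\Gamma$, such that*

$$\Pi(R)=1+R^{-\beta+o(1)}\qquad(R\to\infty).$$

*If $\Gamma$ consists of one norm, then $\beta\ge1$.*

**Proof.** By Theorem 1 and Lemma 1, $\Pi(R)=(1+\nu(R))^\alpha$. Here $1+\nu(R)$ is the least Lipschitz constant of a map $X\to B_R$ that fixes $B_1$.

*Step 1: a lower bound.* Let $f$ be such a map, with constant $1+\varepsilon$. Take $Y,Q,q,\delta$ from (6.2), and put

$$\eta_j=\max\{|Qf(x)-x|:x\in B_{q^j}\cap Y\}.$$

Then $\eta_0=0$, and (3.4) gives $\delta\eta_{j+1}\le2K\varepsilon q^{j+1}+K\eta_j$. So $\eta_j\le\varepsilon C^j$. On the other hand, $\eta_j\ge q^j-K^2R$. Choosing the least $j$ with $q^j\ge2K^2R$, we get

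$$\nu(R)\ge cR^{-\beta_1}\quad\text{for some }\beta_1<\infty. \tag{7.1}$$

*Step 2: submultiplicativity.* For $R>1$, let $1+\mu(R)$ be the least Lipschitz constant of a map that fixes $B_1$ and vanishes for $|x|\ge R$. The function $\mu$ is non-increasing. The map equal to $(1-\log|x|/\log R)\,x$ for $1\le|x|\le R$ shows that $\mu(R)\le K^2/\log R$.

Let $f$ and $g$ attain $\mu(R)$ and $\mu(R')$. Put $t=\mu(R')/(1+\mu(R'))$ and

$$h(x)=tf(x)+(1-t)R\,g(x/R).$$

This map fixes $B_1$ and vanishes for $|x|\ge RR'$. Its derivative is $(1+t\mu(R))$-Lipschitz for $|x|<R$ and nonexpansive for $|x|>R$. Hence

$$\mu(RR')\le\mu(R)\mu(R').$$

By Fekete's lemma, $\beta=\lim_{R\to\infty}(-\log\mu(R))/\log R$ exists in $(0,\infty]$.

*Step 3: comparison of $\mu$ and $\nu$.* If $\mu(R)\le1$, a map attaining $\mu(R)$ has values in $B_{2K^2R}$. So

$$\nu(2K^2R)\le\mu(R). \tag{7.2}$$

With (7.1) this gives $\beta<\infty$.

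Conversely, let $f$ attain $\varepsilon=\nu(R)>0$. Put $\sigma(r)=0$ for $r\le1$ and

$$\sigma(r)=\min\big\{1,\ \varepsilon\big(e^{(r-1)/(K^2R)}-1\big)\big\}\quad\text{for }r\ge1.$$

Then $K^2R\,\sigma'\le\sigma+\varepsilon$ almost everywhere. Since $|f|\le R$, the derivative of $(1-\sigma(|x|))f(x)$ has Lipschitz constant at most

$$(1-\sigma)(1+\varepsilon)+\sigma+\varepsilon\le1+2\varepsilon.$$

This map vanishes for $|x|\ge1+K^2R\log(1+1/\varepsilon)$. By (7.1), for large $R$,

$$\mu(CR\log R)\le2\nu(R). \tag{7.3}$$

Now (7.2) and (7.3) give $\nu(R)=R^{-\beta+o(1)}$, and the same follows for $\Pi(R)-1$. For one norm, Theorem 4 and the equivalence of norms give $\nu(R)=O(1/R)$, so $\beta\ge1$. ∎

## 8. Conclusions and summary

The localization problem for (P) was shown to be dual to a problem on Lipschitz maps. This led to the following results.

1. If one gauge is strictly convex, and $\alpha>1$ or $A$ is not collinear, the smallest closed localization set is $H(A)$.
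2. For gauges that are polyhedral or uniformly convex of power type, and for thick $A$, the localization radius is polynomially bounded if there is a monotone basis and exponential otherwise. If one gauge is strictly convex or $d=2$, the radius is bounded for all $A$ exactly when $L$ spans the dual space.
3. Over all single norms, the worst-case price of confinement to a ball is exactly $k_R^\alpha$. For a fixed family without a monotone basis, the loss follows a power law.

The arguments for Theorem 2(i) and Theorem 3(i), (iii) and (v) never lengthen a link. These statements therefore also hold when each link has its own exponent, as in [16]. The lower bounds use weights obtained by separation, and no bound on their ratios is claimed. A criterion for a bounded localization radius remains open for purely polyhedral families in dimension $d\ge3$.
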